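# Bandit Learning via Heterogeneous Information Networks: The Optimal Price of an Unknown Meta-path Preference

Claude

*Autonomous unpublished manuscript*

A heterogeneous information network (HIN) gives a recommender one reward model per meta-path, without telling it which meta-paths a user follows. We determine the cost of this ignorance when the network and the contexts may react to past interactions. Suppose that there are $P$ meta-paths with $n$ parameters each, that the user mixes at most $s$ of them, and that $K\le Pn$ arms are offered in each of $T$ rounds. For long horizons, we prove that the minimax regret is
$$\tilde\Theta\Big(\sqrt{nT}\,\min\big\{\sqrt{Ks},\ (KsP)^{1/4}\big\}\Big).$$
The upper bound is attained by a new algorithm, HBet, and holds at every horizon. It improves the guarantee of HUCB by Zhang, Xie, and Lui, and it needs no assumption on initialization or local convergence. Whenever $1\ll P/s\ll K$, it also improves by a polynomial factor on the bounds available from regression-based model selection and from the recent optimal algorithm for a single linear model.

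**Additional Key Words and Phrases:** Contextual bandit, heterogeneous information network, model selection, minimax regret

## 1 INTRODUCTION

An online recommender observes feedback only on the items that it shows, so it must weigh immediate reward against information. Contextual bandits are the standard model of this task. Many platforms also record friendships, categories, locations, and other relations. These form a HIN, and every meta-path of the HIN suggests a different way of sharing information among items or users.

Zhang, Xie, and Lui [19] introduced the HIN-assisted contextual bandit and the HUCB algorithm, in which a master combines one base bandit per meta-path. Their main result [19, Theorem 5] is
$$R(T)\le \sum_p w_pR^p(T)+O\big(\sqrt{TP\ln P}\big),\tag{1}$$
where $w$ is the user's preference over meta-paths and $R^p(T)$ is the bound for base bandit $p$. With $N$ items, $d$ observed features, and at least one hidden feature, $R^p(T)$ has worst-case order at least $n\sqrt T$, where $n=d+N$. Its derivation assumes that alternating least squares is initialized well enough to converge linearly. It also assumes that the rewards follow model $p$ exactly, which is the case $s=1$ in our notation.

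General bandit methods already improve on (1), but one must choose them with care. A HIN records past interactions, so the features of a round may depend on earlier arms and rewards. The following bounds allow such dependence. We omit logarithms and take $K\le Pn$.

| Method | Regret |
|---|---|
| HUCB [19] ($s=1$, hidden features) | at best $n\sqrt T+\sqrt{PT}$ |
| Sparse optimism [2] | $n\sqrt{sPT}$ |
| SquareCB, FS-SCB [9, 12] | $\sqrt{KsnT}$ |
| Jin [10], on all $Pn$ features | $K^{1/4}\sqrt{PnT}$ |
| **This article, upper and lower bound** | $\sqrt{nT}\min\{\sqrt{Ks},(KsP)^{1/4}\}$ |

Regression methods use the fact that few meta-paths matter, and they pay $\sqrt K$. Jin's bound pays only $K^{1/4}$, but it counts every parameter of every meta-path. We obtain both savings at once, and we show that nothing more than logarithmic factors can be saved. Our contributions are the following.

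- We rewrite the HIN model in linear form. This removes the convergence assumption and accommodates users who truly mix several meta-paths (Section 2).
- We design HBet. For $s\le P\le Ks$, it improves on the best earlier bound by the factor $\min\{P/s,\,Ks/P\}^{1/4}$, up to logarithms. It is computationally efficient for every fixed $s$ (Section 3).
- We prove a matching lower bound. It shows that the price of an unknown meta-path is multiplicative, so an additive overhead as in (1) is impossible in general (Section 3).

Section 4 contains the proofs, Section 5 discusses related work, and Section 6 concludes. The article is theoretical and reports no experiments.

## 2 PROBLEM FORMULATION

We first fix the interaction protocol and then describe the rewards induced by a HIN.

### 2.1 Contextual Bandit

As in [19], regret is measured for one user. In round $t$, the environment presents a set $\mathcal A_t$ of at most $K$ arms, together with their features. It may choose them using the unknown parameters, the entire past, and its own randomness. The agent draws $a_t\in\mathcal A_t$ and receives $y_t=f_t(a_t)+\xi_t$, where $f_t:\mathcal A_t\to[-1,1]$.

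Let $\mathcal F_t$ contain everything that happens before $a_t$ is drawn. We assume $\mathbb E[e^{c\xi_t}\mid\mathcal F_t,a_t]\le e^{c^2/2}$ for all real $c$. With $a_t^*\in\arg\max_a f_t(a)$, the regret is
$$R(T)=\mathbb E\sum_{t=1}^T\big(f_t(a_t^*)-f_t(a_t)\big).$$

### 2.2 HIN-assisted Contextual Bandit

In [19], an arm-centric meta-path $p$ gives a row-stochastic similarity matrix $\mathrm M_{p,t}$ over the $N$ items. Under this meta-path, arm $a$ has mean reward
$$\sum_j \mathrm M^{a,j}_{p,t}\big(\mathbf x_{j,t}^\top\theta_p^x+\mathbf v_{p,j}^\top\theta_p^v\big).$$
The vectors $\mathbf x_{j,t}\in\mathbb R^d$ are observed and have norm at most one. The hidden features $\mathbf v_{p,j}\in\mathbb R^l$ and the user's vector $(\theta_p^x,\theta_p^v)$ are unknown, with norms at most $L$ and $S$, respectively.

The hidden features enter only through $N$ scalars. The mean therefore equals $\phi_{p,t}(a)^\top\vartheta_p$, where
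$$\phi_{p,t}(a)=\Big(\sum_j\mathrm M^{a,j}_{p,t}\mathbf x_{j,t},\ (\mathrm M^{a,j}_{p,t})_{j\le N}\Big),\qquad \vartheta_p=\Big(\theta_p^x,\ (\mathbf v_{p,j}^\top\theta_p^v)_{j\le N}\Big).$$
These vectors have dimension $n=d+N$ and norms at most $\sqrt2$ and $S\sqrt{1+NL^2}$. Without hidden features, we can take $n=d$.

A user-centric meta-path with fixed user similarities, as in [17], has the same form. There $\mathrm M_{p,t}$ is the identity, and the user's vector is an average over similar users. If those similarities vary in time, one takes a block of coordinates for each user involved. All of these cases fall under the following definition.

**Definition 1 (Instance).** An instance with parameters $(P,s,n,K,B)$ has mean rewards
$$f_t(a)=\sum_{p=1}^P w_p\,\phi_{p,t}(a)^\top\vartheta_p\in[-1,1].$$
The observed vectors $\phi_{p,t}(a)\in\mathbb R^n$ and the unknown vectors $\vartheta_p\in\mathbb R^n$ have norm at most $B$. The unknown probability vector $w$ has at most $s$ nonzero entries.

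The agent knows these five parameters and $T$. Taking $s=P$ allows every preference. Regret is measured against an agent that knows $w$ and all the $\vartheta_p$.

We stack the meta-paths as $z_t(a)=(\phi_{p,t}(a))_p$ and $\theta=(w_p\vartheta_p)_p$, so that $f_t(a)=z_t(a)^\top\theta$ and $\|\theta\|\le B$. Throughout,
$$\bar K=\min\{K,Pn+1\},\qquad \iota=\ln(3KT),\qquad \Lambda=\ln\big(3P(1+TB^4)\big).$$
We write $\|v\|_V^2=v^\top Vv$, and $\operatorname{clip}$ denotes projection onto $[-1,1]$.

## 3 ALGORITHM & THEORETICAL ANALYSIS

In HBet, the base algorithms only forecast rewards, and the master makes every decision. We describe the two parts in turn and then state the regret bounds.

### 3.1 Base Forecasters under Meta-paths

For each set $\mathcal S$ of $s$ meta-paths, run ridge regression on the blocks of $z_t$ indexed by $\mathcal S$. It uses all past observations and the regularization matrix $B^{-2}\mathbf I$. Let $f_{\mathcal S,t}(a)$ be its clipped prediction. Combine these predictions by exponential weights [6]:
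$$\hat f_t=\sum_{\mathcal S}q_t(\mathcal S)f_{\mathcal S,t},\qquad q_t(\mathcal S)\propto\exp\Big(-\frac14\sum_{t'<t}\big(y_{t'}-f_{\mathcal S,t'}(a_{t'})\big)^2\Big).$$
The next guarantee is standard in kind; compare [12].

**Lemma 2.** *For every arm selection rule,* $\ \mathbb E\sum_t(\hat f_t(a_t)-f_t(a_t))^2\le 40sn\Lambda$.

### 3.2 A Master That Bets on Past Arms

**Sampling rule.** We use the log-determinant rule of Foster et al. [8]. Given scores $h(a)$, vectors $\zeta_a$, and $\gamma>0$, let $\operatorname{Design}(h,\zeta,\gamma)$ be a distribution $\pi$ over the arms that maximizes
$$\sum_a\pi_ah(a)+\frac1\gamma\ln\det\sum_a\pi_a\zeta_a\zeta_a^\top .$$
The determinant is taken on the span of the $\zeta_a$.

**Lemma 3.** *If this span has dimension at most $\bar K$, then for every arm $a^*$ and vector $v$,*
$$h(a^*)+\zeta_{a^*}^\top v\le \mathbb E_{a\sim\pi}\Big[h(a)+\frac\gamma4(\zeta_a^\top v)^2\Big]+\frac{\bar K}\gamma .$$

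**Correcting the forecast.** Applied directly to $\hat f_t$, this rule multiplies the forecast error by $\bar K$, because all of the error might sit on the best arm. If we knew which past arms were best, we could push the estimate upward along them and remove that danger.

The master therefore keeps a *tracer* for each past candidate arm. A tracer has a vector $u_i$, which records the present effect of having pushed along that arm. It also has a wealth $W_i$, which grows when later rewards support the push. The master adds the tracers to a base estimate $b$ in proportion to their wealth, and then pulls $b$ toward the corrected prediction with a large gain $\alpha$. Each tracer is thus absorbed quickly, which limits the cost of learning its coefficient.

---

**ALGORITHM 1:** The HBet master

**Input:** forecasts $\hat f_t\in[-1,1]$, a matrix $V_1\succ0$, and numbers $\alpha\ge1$, $\eta>0$.

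**Init:** $\lambda=\sqrt{\alpha\iota}/4$, $\ \beta=8\sqrt{\alpha\iota}$, $\ W_0=4\eta/(\alpha KT)$, $\ b=0$, and no tracers.

For $t=1,\dots,T$, writing $z=z_t(a_t)$ once the arm has been chosen:

1. Compute $\omega_t(a)=\|z_t(a)\|_{V_t^{-1}}$. If some arm has $\omega_t(a)>1/(4\lambda)$, play it and go to step 6. Such a round is *forced*; all other rounds are *regular*.
2. For each $a\in\mathcal A_t$, create a tracer $i=(t,a)$ with $W_i=W_0$ and $u_i=V_t^{-1}z_t(a)/\omega_t(a)$. Take $u_i=0$ if $\omega_t(a)=0$.
3. Set $\tilde\theta_t=b+\lambda\sum_iW_iu_i$ and $g_t(a)=\operatorname{clip}(z_t(a)^\top\tilde\theta_t)$.
4. Play $a_t\sim\operatorname{Design}\big(g_t+\beta\omega_t,\ (z_t,g_t),\ \alpha/\eta\big)$.
5. Set $b\leftarrow b+\alpha V_t^{-1}z\,(g_t(a_t)-z^\top b)$. For every tracer, compute $\psi_{i,t}=z^\top u_i$ and set
$$W_i\leftarrow W_i\exp\big(\lambda\psi_{i,t}(y_t-g_t(a_t))-5\lambda^2\psi_{i,t}^2\big),\qquad u_i\leftarrow u_i-\alpha\psi_{i,t}V_t^{-1}z.$$
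6. Pass $(a_t,y_t)$ to the forecasters. Set $V_{t+1}=V_t+zz^\top$ and
$$b\leftarrow b+V_{t+1}^{-1}z\,(\hat f_t(a_t)-z^\top b),\qquad u_i\leftarrow u_i-V_{t+1}^{-1}zz^\top u_i\quad\text{for all } i.$$

---

A round requires $\binom Ps$ ridge updates, one concave maximization over the simplex, and $O(KTPn+K(Pn)^2)$ further arithmetic operations.

### 3.3 Regret Analysis of HBet

Our first result applies to any forecaster.

**Theorem 4.** *Suppose that $\|\theta\|_{V_1}^2\le H$, that $\mathbb E\sum_t(\hat f_t(a_t)-f_t(a_t))^2\le H$, and that $\ln(\det V_{T+1}/\det V_1)\le\Gamma$ always. For $1\le\alpha\le\bar K$ and $\eta=\sqrt{\alpha H/(2\bar KT)}$, Algorithm 1 satisfies*
$$R(T)\le4\sqrt{2\bar KHT/\alpha}+10\sqrt{2\alpha\iota\Gamma T}+4 .$$

To complete the definition of HBet, use the forecasts of Section 3.1 and put $H=40sn\Lambda$.

- If $\bar Ks\ge P\iota$, run Algorithm 1 with $V_1=B^{-2}\mathbf I$, $\alpha=\sqrt{\bar Ks/(P\iota)}$, and $\eta$ as in Theorem 4.
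- Otherwise, play $a_t\sim\operatorname{Design}\big(\hat f_t,(z_t,\hat f_t),2\sqrt{\bar KT/H}\big)$ in every round. This case is the known method of [8, 9].

**Theorem 5 (Main result).** *On every instance and for every $T$, HBet satisfies*
$$R(T)\le55\sqrt{nT\Lambda}\ \min\Big\{\sqrt{\bar Ks},\ (\bar KsP\iota)^{1/4}\Big\}.$$

In the hidden-feature setting of (1), we have $s=1$ and $K\le N\le n$. Up to logarithms, Theorem 5 is then at most $n\sqrt T$ however many meta-paths there are. It is also at most $P^{1/4}n^{3/4}\sqrt T$, and it is smaller still for short candidate lists.

**Theorem 6 (Lower bound).** *There are absolute constants $c,C>0$ with the following property. Let $K\ge2$, $1\le s\le P$, $sn\ge4$, $0<B\le1$, and $T\ge C(Pn/B)^6$. For every algorithm, there is an instance with independent $\mathcal N(0,1)$ noise on which*
$$R(T)\ge c\sqrt{nT}\ \min\Big\{\sqrt{\bar Ks},\ (\bar KsP)^{1/4}\Big\}.$$

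**The hard instances occur in the HIN model.** Take $S=L=1$. There are two embeddings.

*Observed features.* Give each of $K$ arms one auxiliary item per meta-path $p$. Let the arm and that item share an attribute node of type $p$ that no other item has. In the similarities of [19], the auxiliary item then has weight $(1-\beta_0)/2$, where $\beta_0<1$ is the preset self-weight. Give the arm itself the zero context. The auxiliary contexts can then realize any instance with $n=d$ and $B=(1-\beta_0)/2$, on a fixed network.

*Hidden features.* Suppose that arbitrary row-stochastic matrices are allowed and that $K\le N$. Let $O$ be an isometry from $\mathbb R^{N-1}$ onto the zero-sum vectors in $\mathbb R^N$. Take the rows $\mathbf 1/N+O\phi_{p,t}(a)$, the scalar hidden features $(O\vartheta_p)_j$, zero contexts, and $(\theta_p^x,\theta_p^v)=(0,1)$. This realizes any instance with $n=N-1$ and $B=1/N$.

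In the first embedding, $s=1$ and $K=Pd$ force regret $\Omega(d^{3/4}\sqrt{PT})$. So when only the user's own meta-path describes the rewards, no algorithm can guarantee $\tilde O(\operatorname{poly}(d)\sqrt T+\sqrt{PT})$.

Theorem 4 also gives a bound for short horizons that does not involve the dimension.

**Corollary 7.** *If $B=1$, Algorithm 1 can be tuned so that $R(T)=O\big(\sqrt\iota\,(KP)^{1/4}T^{3/4}\big)$ for every $n$ and every preference $w$.*

For $P=1$, this matches the $\Omega(K^{1/4}T^{3/4})$ lower bound of Abe and Long [3] up to the factor $\sqrt\iota$. The upper bounds in [3, 9] have order $K^{1/2}T^{3/4}$.

## 4 PROOFS OF THEOREMS AND LEMMAS

We use two standard facts about least squares. Let $V\succ0$, $V'=V+zz^\top$, $\omega=\|z\|_{V^{-1}}$, and $b'=b+V'^{-1}z(y-z^\top b)$. Completing the square gives, for every $\theta$,
$$\|b'-\theta\|_{V'}^2=\|b-\theta\|_V^2+(y-z^\top\theta)^2-\frac{(y-z^\top b)^2}{1+\omega^2}.\tag{2}$$
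Along a sequence of such updates (see [1]),
$$\sum_t\frac{\omega_t^2}{1+\omega_t^2}\le\sum_t\ln(1+\omega_t^2)=\ln\frac{\det V_{T+1}}{\det V_1}.\tag{3}$$
If $V_1=B^{-2}\mathbf I$ and the vectors consist of $r$ meta-path blocks, the AM–GM inequality bounds (3) by $rn\Lambda$.

### 4.1 Proof of Theorem 5

Suppose first that $\bar Ks\ge P\iota$, so that $1\le\alpha\le\bar K$. By Lemma 2 and (3), Theorem 4 applies with $H=40sn\Lambda$ and $\Gamma=Pn\Lambda$. Put $Q=n\Lambda\sqrt{\bar KsP\iota}\ge1$. Then $\bar KH/\alpha=40Q$ and $\alpha\iota\Gamma=Q$, and so
$$R(T)\le(4\sqrt{80}+10\sqrt2+4)\sqrt{QT}\le55\sqrt{QT}.$$

In the other case, apply Lemma 3 with $v=(\theta,-1)$, and use $\hat f_t-f_t\le1/\gamma+\gamma(\hat f_t-f_t)^2/4$. With Lemma 2, this gives
$$R(T)\le 2\bar KT/\gamma+\gamma H/2=2\sqrt{\bar KHT}\le13\sqrt{\bar KsnT\Lambda}.$$
In each case we have proved the bound for the smaller term of the minimum. ∎

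### 4.2 Proof of Lemma 2

Let $\mathcal S^*$ contain the support of $w$. Write $\delta_t$ for the error of its unclipped ridge prediction at $a_t$, and $\omega_t$ for the corresponding width. The noise has conditional mean zero and variance at most one. By (2), the expected increase of the ridge potential in round $t$ is therefore at most $(\omega_t^2-\delta_t^2)/(1+\omega_t^2)$.

After clipping, the squared error is at most $\min\{\delta_t^2,4\}\le(\delta_t^2+4\omega_t^2)/(1+\omega_t^2)$. Hence
$$\mathbb E\sum_t\big(f_{\mathcal S^*,t}(a_t)-f_t(a_t)\big)^2\le\|\theta\|_{V_1}^2+5\,\mathbb E\sum_t\frac{\omega_t^2}{1+\omega_t^2}.\tag{4}$$
The right side is at most $1+5sn\Lambda$.

Put $\delta_{\mathcal S,t}=f_{\mathcal S,t}(a_t)-f_t(a_t)$. Let $Z_t$ be the average over $\mathcal S$ of
$$\exp\sum_{t'<t}\big(\delta_{\mathcal S,t'}\xi_{t'}/2-\delta_{\mathcal S,t'}^2/4\big).$$
These terms are proportional to $q_t(\mathcal S)$. Since $|\delta_{\mathcal S,t}|\le2$, Jensen's inequality and sub-Gaussianity give
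$$\mathbb E\Big[\ln\frac{Z_{t+1}}{Z_t}\,\Big|\,\mathcal F_t,a_t\Big]\le\ln\sum_{\mathcal S}q_t(\mathcal S)e^{-\delta_{\mathcal S,t}^2/8}\le-\frac1{16}\sum_{\mathcal S}q_t(\mathcal S)\delta_{\mathcal S,t}^2\le-\frac{(\hat f_t(a_t)-f_t(a_t))^2}{16}.$$
Keeping only the term for $\mathcal S^*$ shows that $\mathbb E\ln Z_{T+1}\ge-s\ln P-(1+5sn\Lambda)/4$. The expected total error is thus at most $16s\ln P+4+20sn\Lambda\le40sn\Lambda$. ∎

### 4.3 Proof of Lemma 3

If the span is trivial, $\pi$ maximizes the expected score and the claim is immediate. Otherwise, at the maximizer, $Q=\sum_a\pi_a\zeta_a\zeta_a^\top$ is invertible on the span. The derivative of the objective toward the point mass at $a^*$ is nonpositive, so
$$h(a^*)+\|\zeta_{a^*}\|_{Q^{-1}}^2/\gamma\le\mathbb E_\pi h+\bar K/\gamma.$$
Combine this with $\zeta_{a^*}^\top v\le\|\zeta_{a^*}\|_{Q^{-1}}^2/\gamma+\gamma\|v\|_Q^2/4$. ∎

### 4.4 Proof of Theorem 4

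We write $\sum'$ for a sum over regular rounds. For a tracer $i=(t,a)$, put $c_i=\eta\,\omega_t(a)$ if $a=a_t^*$, and $c_i=0$ otherwise. The analysis follows the reference vector
$$\theta^\circ=b+\sum_ic_iu_i ,$$
which the algorithm does not know. Step 2 adds $\eta V_t^{-1}z_t(a_t^*)$ to $\theta^\circ$. By linearity, steps 5 and 6 update $\theta^\circ$ by the same formulas as $b$.

Let $f_t^\circ(a)=z_t(a)^\top\theta^\circ$, evaluated just after step 2. This function is $\mathcal F_t$-measurable. Within a round, the symbols $f,\hat f,g,f^\circ,\omega$ without arguments denote values at $a_t$. The vectors $b$ and $u_i$ are bounded and the wealths are integrable, so all expectations below exist.

**Step 1: Each tracer has a bounded total effect.** A new tracer has $\|u_i\|_{V_t}\le1$. In a regular round, $\alpha\omega^2\le1$. Step 5 therefore changes $\|u_i\|_{V_t}^2$ by
$$-2\alpha\psi_{i,t}^2+\alpha^2\omega^2\psi_{i,t}^2\le-\alpha\psi_{i,t}^2.$$
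By (2) with $y=0$ and $\theta=0$, step 6 does not increase the norm of $u_i$ in the current matrix $V$. Setting $\psi_{i,t}=0$ before the tracer exists, we obtain
$$\sum\nolimits'\psi_{i,t}^2\le\frac1\alpha,\qquad|\psi_{i,t}|\le\omega_t(a_t)\le\frac1{4\lambda}.\tag{5}$$

**Step 2: The wealths compete with the reference coefficients.** We claim that
$$\frac\alpha\eta\,\mathbb E\sum\nolimits'(f-g)(f^\circ-g)\le4+\beta\,\mathbb E\sum\nolimits'\omega_t(a_t^*).\tag{6}$$
Put $\Delta_t=f-g\in[-2,2]$. Since $f\in[-1,1]$, clipping gives $\Delta_t(z^\top\tilde\theta_t-g)\le0$. Hence, with $W_{i,t}$ denoting the wealth before step 5,
$$\Delta_t(f^\circ-g)\le\Delta_t(f^\circ-z^\top\tilde\theta_t)=\sum_i(c_i-\lambda W_{i,t})\psi_{i,t}\Delta_t.\tag{7}$$

Let $x=\lambda\psi_{i,t}\Delta_t$, so that $|x|\le1/2$ by (5). Given $\mathcal F_t$ and $a_t$, the factor that multiplies $W_{i,t}$ in step 5 has expectation at most
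$$\exp\big(x-\tfrac92\lambda^2\psi_{i,t}^2\big)\le e^{x-x^2}\le1+x.$$
Writing $W_i^{\rm end}$ for the final wealth and telescoping, we get
$$\mathbb E\sum\nolimits'\sum_i\lambda W_{i,t}\psi_{i,t}\Delta_t\ge\mathbb E\sum_iW_i^{\rm end}-KTW_0.\tag{8}$$

Next, put $m_i=c_i/\lambda$. Then $m_i\le\eta/(4\lambda^2)\le KTW_0$. If $m_i>0$, the wealth update and (5) give
$$c_i\sum\nolimits'\psi_{i,t}(\Delta_t+\xi_t)\le m_i\Big(\ln\frac{W_i^{\rm end}}{m_i}+\ln\frac{m_i}{W_0}+\frac{5\iota}{16}\Big)\le W_i^{\rm end}+2\iota m_i.\tag{9}$$
The outer inequality also holds when $m_i=0$. The noise terms in (9) have mean zero, because $c_i\psi_{i,t}$ is bounded and is determined by $\mathcal F_t$ and $a_t$.

Sum (9) over $i$, take expectations, and subtract (8). By (7),
$$\mathbb E\sum\nolimits'\Delta_t(f^\circ-g)\le\frac{4\eta}\alpha+\frac{2\iota\eta}\lambda\,\mathbb E\sum\nolimits'\omega_t(a_t^*).$$
This is (6), since $2\alpha\iota/\lambda=\beta$.

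**Step 3: A potential for the reference vector.** Let $\Phi=\|\theta^\circ-\theta\|_V^2$, with $V$ the current matrix. Initially $\Phi\le H$. By (2), a forced round increases $\Phi$ by at most $(\hat f-f)^2$.

In a regular round, step 2 changes $\Phi$ by
$$2\eta\big(f_t^\circ(a_t^*)-f_t(a_t^*)\big)-\eta^2\omega_t(a_t^*)^2.$$
Step 5 changes it by
$$2\alpha(f^\circ-f)(g-f^\circ)+\alpha^2\omega^2(g-f^\circ)^2\le-\alpha(g-f^\circ)^2+2\alpha(f-g)(f^\circ-g).$$
After step 5, the value of $z^\top\theta^\circ$ is $f^+=f^\circ+\alpha\omega^2(g-f^\circ)$, which lies between $f^\circ$ and $g$. By (2) and $\omega\le1$, step 6 changes $\Phi$ by at most $(\hat f-f)^2-(\hat f-f^+)^2/2$. Moreover,
$$(g-f)^2\le3\big[(g-f^\circ)^2+(f^+-\hat f)^2+(\hat f-f)^2\big].$$
Since $\alpha\ge1$, the total change in a regular round is at most
$$2\eta\big(f_t^\circ(a_t^*)-f_t(a_t^*)\big)-\frac\alpha2(g-f^\circ)^2-\frac16(g-f)^2+\frac32(\hat f-f)^2+2\alpha(f-g)(f^\circ-g).$$
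Sum over all rounds, use $\Phi\ge0$, divide by $2\eta$, and apply (6). The result is
$$\mathbb E\sum\nolimits'\Big[f_t(a_t^*)-f_t^\circ(a_t^*)-\beta\omega_t(a_t^*)+\frac\alpha{4\eta}(g-f^\circ)^2+\frac{(g-f)^2}{12\eta}\Big]\le\frac{2H}\eta+4.\tag{10}$$

**Step 4: From the potential to regret.** Lemma 3 with $v=(\theta^\circ,-1)$ gives, in every regular round,
$$f_t^\circ(a_t^*)+\beta\omega_t(a_t^*)\le\mathbb E\Big[g+\beta\omega+\frac\alpha{4\eta}(g-f^\circ)^2\,\Big|\,\mathcal F_t\Big]+\frac{\eta\bar K}\alpha.$$
Also, $g\le f+(g-f)^2/(12\eta)+3\eta$. Insert both inequalities into (10) and use $\alpha\le\bar K$:
$$\mathbb E\sum\nolimits'\big(f_t(a_t^*)-f\big)\le\frac{2H}\eta+\frac{4\eta\bar KT}\alpha+4+\beta\,\mathbb E\sum\nolimits'\omega .$$
The first two terms add up to $4\sqrt{2\bar KHT/\alpha}$. By (3), $\sum'\omega^2\le2\Gamma$, so the last term is at most $8\sqrt{2\alpha\iota\Gamma T}$.

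Each forced round contributes at least $1/(2\alpha\iota)$ to the left side of (3). The forced rounds therefore cost at most $2\min\{T,2\alpha\iota\Gamma\}\le2\sqrt{2\alpha\iota\Gamma T}$. Adding the two contributions proves the theorem. ∎

### 4.5 Proof of Theorem 6

We run several hard problems side by side and subtract the posterior mean from every reward. A problem that is really present then looks almost exactly like pure noise, so the agent must divide its samples among all of them.

Set
$$m=\min\{\lfloor P/s\rfloor,\lfloor K/2\rfloor\},\quad q=sn-1,\quad q'=\lceil q/2\rceil,\quad k=\min\{\lfloor K/m\rfloor,q'\},\quad J=\lceil q/\sqrt k\,\rceil.$$
Then $k\ge2$, $mk\le K$, and $mq\le Pn$. Form $m$ disjoint groups of $s$ meta-paths, and give each group $k$ arms. We may assume that $J$ divides $T$, since leftover rounds can be given zero features. Split time into $J$ equal epochs and put
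$$\sigma^2=\frac{mq}{8\cdot10^6\,T},\qquad\bar\varrho^2=\frac{\sigma^2q'}{16J}.$$

**Step 1: An auxiliary process $\mathbb W$.** Draw independent vectors $\theta_j\sim\mathcal N(0,\sigma^2\mathbf I_q)$, one for each group $j$. The *public history* $\mathcal H_t$ consists of the agent's random seed, the earlier arms and rewards, and the announcements described below.

Suppose that at the start of an epoch, $\theta_j$ has law $\mathcal N(\mu,\Sigma)$ given the public history. Call the group *live* if $\Sigma$ has at least $q'$ eigenvalues that are at least $\sigma^2/8$. For a live group, let $\Pi$ be the projection onto $q'$ leading eigenvectors. Consider the joint law
$$\theta_j=\mu+\varrho\,e_I+Z,\tag{11}$$
in which the following are independent:

- a uniformly random orthonormal frame $e_1,\dots,e_k$ in the range of $\Pi$;
- a radius $\varrho\ge0$ with $\varrho^2\sim\frac{\sigma^2}{16J}\chi^2_{q'}$;
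- a uniform index $I\in\{1,\dots,k\}$;
- a vector $Z\sim\mathcal N\big(0,\Sigma-\frac{\sigma^2}{16J}\Pi\big)$.

Since $\varrho e_I\sim\mathcal N(0,\frac{\sigma^2}{16J}\Pi)$, the marginal of $\theta_j$ in (11) is indeed $\mathcal N(\mu,\Sigma)$. The environment can therefore keep $\theta_j$ fixed and draw the frame, $\varrho$, and $I$ from their conditional law given $\theta_j$. For a group that is not live, it takes $\varrho=0$, a fixed frame, and an independent uniform $I$. It announces $\varrho$ and the frame at once, and announces $I$ when the epoch ends.

Let $\hat\theta_{j,t}=\mathbb E[\theta_j\mid\mathcal H_t]$. Arm $i$ of group $j$ pays $h_t(j,i)$ plus independent $\mathcal N(0,1)$ noise, where
$$h_t(j,i)=e_i^\top(\theta_j-\hat\theta_{j,t})$$
and the frame is that of group $j$.

Up to a known shift, each reward is a linear Gaussian observation of one group. By induction, the groups are independent given $\mathcal H_t$, and $\theta_j$ is Gaussian given $\mathcal H_t$ and its current index. Its covariance is at most $\sigma^2\mathbf I$. This justifies the Gaussian law assumed at the start of each epoch.

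**Step 2: The best arm stays hidden.** Put $G_{j,t}=\mathbb E[\max_ih_t(j,i)\mid\mathcal H_t]$. This is nonnegative, because each $h_t(j,i)$ has conditional mean zero. We show that for every $t$,
$$\frac1m\sum_j\mathbb E\,G_{j,t}\ge\frac{\bar\varrho}6.\tag{12}$$

Let $\nu=800T/(mJ)=10^{-4}q/(J\sigma^2)$. Let $\mathcal L_j$ be the event that, before round $t$, group $j$ has been played at most $J\nu$ times overall and at most $\nu$ times in the current epoch. By counting, $\mathcal L_j$ fails for at most $m/400$ groups.

A play adds one to the trace of the group's precision matrix. The start of an epoch multiplies that trace by at most $(1-\frac1{2J})^{-1}$, because $\frac{\sigma^2}{16J}\Pi\preceq\frac1{2J}\Sigma$. On $\mathcal L_j$, the covariance at the start of the current epoch therefore satisfies
$$\operatorname{tr}\Sigma^{-1}\le2(q/\sigma^2+J\nu)\le4q/\sigma^2.$$
Fewer than $q/2$ of its eigenvalues can be below $\sigma^2/8$, so the group is live.

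Fix $j$. Let $\pi_i=\mathbb P(I=i\mid\mathcal H_t)$, $\bar e=\sum_i\pi_ie_i$, and $\hat Z_t=\mathbb E[Z\mid\mathcal H_t,I]$. Replace the maximum by the term $i=I$, and use (11) and the Cauchy–Schwarz inequality. On $\mathcal L_j$, this gives
$$G_{j,t}\ge\mathbb E\big[(e_I-\bar e)^\top(\varrho e_I+Z)\mid\mathcal H_t\big]\ge\varrho-\varrho\|\pi\|^2-\mathbb E\big[\|\hat Z_t\|^2\mid\mathcal H_t\big]^{1/2}.\tag{13}$$
We bound the expectations of these three terms on $\mathcal L_j$.

*First term.* A live radius has second moment $\bar\varrho^2$ and mean at least $\sqrt{2/\pi}\,\bar\varrho$. When the group is not live, replace $\varrho$ by an independent variable with the law of a live radius. This leaves $\varrho\mathbf 1_{\mathcal L_j}$ unchanged. The Cauchy–Schwarz inequality then gives
$$\mathbb E[\varrho\mathbf 1_{\mathcal L_j}]\ge\bar\varrho\big(0.79-\mathbb P(\mathcal L_j^c)^{1/2}\big).$$
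The average of the right side over $j$ is at least $0.74\bar\varrho$.

*Second term.* Condition on the public history just after the announcements that open the epoch. Let $\mathbb P_i$ be the law given $I=i$. Let $\mathbb Q$ be the law obtained by generating the group's rewards with $\mu+Z$ in place of $\theta_j$, while keeping $\hat\theta_{j,t}$ the same function of the history. Stop at round $t$, or just before the reward of the group's $(\lfloor\nu\rfloor+1)$-st play in the epoch if that comes first. Let $n_i$ count the rewards observed from arm $i$ in this period.

Given $Z$, the two laws differ only in the mean of arm $i$, which is shifted by $\varrho$. Hence $\mathrm{KL}(\mathbb Q\|\mathbb P_i)\le\varrho^2\,\mathbb E_{\mathbb Q}n_i/2$. The variables $\pi_i\mathbf 1_{\mathcal L_j}$ are nonnegative functions of the stopped history with sum at most one. By Pinsker's inequality, as in [5],
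$$\mathbb E[\|\pi\|^2\mathbf 1_{\mathcal L_j}]=\frac1k\sum_i\mathbb E_{\mathbb P_i}[\pi_i\mathbf 1_{\mathcal L_j}]\le\frac1k+\frac\varrho2\sqrt{\frac\nu k}.$$
Multiply by $\varrho$ and remove the conditioning. Since $k\ge2$ and $\bar\varrho^2\nu\le10^{-4}q^2/J^2\le10^{-4}k$, the second term contributes at most $0.51\bar\varrho$.

*Third term.* Within the epoch, $\hat Z_t$ is a martingale that starts at zero and moves only when the group is played. If the current covariance given $I$ is $\Sigma'$, a play of arm $i$ gives an increment with second moment
$$\frac{\|\Sigma'e_i\|^2}{1+e_i^\top\Sigma'e_i}\le\sigma^4.$$
Stopping as above yields $\mathbb E[\|\hat Z_t\|^2\mathbf 1_{\mathcal L_j}]\le\nu\sigma^4$. The third term thus contributes at most $\sigma^2\sqrt\nu\le10^{-2}\sqrt{32}\,\bar\varrho\le0.06\bar\varrho$.

Since $0.74-0.51-0.06>1/6$, inequality (12) follows. From $J\le2q/\sqrt k$ we get $\bar\varrho\ge\sigma k^{1/4}/8$. We can therefore fix a group $j$ such that, for an absolute constant $c_0>0$,
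$$\sum_t\mathbb E\,G_{j,t}\ge c_0k^{1/4}\sqrt{mqT}.\tag{14}$$

**Step 3: Switching off the other groups.** Let $f_t$ equal $h_t$ on group $j$ and zero on all other arms. Put $r_t=\max_af_t(a)-f_t(a_t)$. In $\mathbb W$ we have $\mathbb Ef_t(a_t)=0$, so $\mathbb Er_t\ge\mathbb EG_{j,t}$. Also $0\le r_t\le2\|\theta_j-\hat\theta_{j,t}\|$, so $\mathbb Er_t^2\le4q\sigma^2$.

Define
$$\tau^2=12q\sigma^2\log_2T,\qquad\tau_0=\frac{B^2}{4s},\qquad Y_{j',t}=\mathbb E\big[e^{\|\theta_{j'}\|^2/\tau^2}\mid\mathcal H_t\big].$$
The assumption on $T$ ensures that $\tau\le\tau_0\le1/4$. Let $t_0$ be the first round in which $Y_{j',t}>2$ for some group $j'$, or $T+1$ if there is none. Before $t_0$, Jensen's inequality gives $\|\hat\theta_{j',t}\|\le\tau$ for all $j'$.

We have $\mathbb Ee^{\|\theta_{j'}\|^2/(4q\sigma^2)}=(1-\frac1{2q})^{-q/2}\le\sqrt2$. Apply Doob's inequality to $Y_{j',t}^{\,3\log_2T}$ for each group, and Markov's inequality to $\theta_j$. This gives
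$$\mathbb P\big(t_0\le T\text{ or }\|\theta_j\|>\tau\big)\le\sqrt2(m+1)T^{-3}\le T^{-2}.$$
The truncated regret $X=\mathbf 1\{\|\theta_j\|\le\tau\}\sum_{t<t_0}r_t$ lies in $[0,4\tau T]$. By the Cauchy–Schwarz inequality,
$$\mathbb E_{\mathbb W}X\ge\sum_t\mathbb EG_{j,t}-2\sigma\sqrt q.\tag{15}$$

By conditional independence, $\mathbb W$ can be generated without the hidden variables of the other groups. One simply draws their announcements and rewards from their conditional laws given the public history. These laws are given by Gaussian formulas that are defined for every history. Let $\mathbb W'$ use the same rules, except that arms outside group $j$ pay pure $\mathcal N(0,1)$ noise.

Consider such an arm before $t_0$, and let $h$ be its signal in $\mathbb W$, conditioned on $\mathcal H_t$. It has mean zero, and $Y_{j',t}\le2$ implies $\mathbb Ee^{h^2/(4\tau^2)}\le2$. It follows that $\mathbb Ee^{xh}\le e^{4\tau^2x^2}$ for all real $x$. To see this, use $e^u\le u+e^{u^2}$ when $2\tau|x|\le1$, and $xh\le2\tau^2x^2+h^2/(8\tau^2)$ otherwise.

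Let $h'$ be an independent copy of $h$. The inequality $\mathrm{KL}\le\ln(1+\chi^2)$ bounds the divergence of the arm's reward law from $\mathcal N(0,1)$ by
$$\ln\mathbb Ee^{hh'}\le\ln\mathbb Ee^{4\tau^2h^2}\le16\tau^4.$$
Now consider the joint law of $\theta_j$ and the history up to $t_0$. By the chain rule and Pinsker's inequality, its versions in $\mathbb W$ and $\mathbb W'$ are at total variation distance at most $3\sqrt T\tau^2$. Therefore
$$\mathbb E_{\mathbb W}X-\mathbb E_{\mathbb W'}X\le12(T\tau^2)^{3/2}=O\big((mq^2\ln T)^{3/2}\big).$$
We have $m^2q^5\le(Pn)^5$. For $C$ large enough, the last display, (14), and (15) thus give
$$\mathbb E_{\mathbb W'}X\ge\frac{c_0}2k^{1/4}\sqrt{mqT}.\tag{16}$$

**Step 4: A valid instance.** Before $t_0$, give arm $i$ of group $j'$ the features
$$\tfrac B2\big(e_i,\ -e_i^\top\hat\theta_{j',t}/\tau_0\big)\in\mathbb R^{sn}$$
on the meta-paths of its own group, and zero features on the others. From $t_0$ on, let all features be zero. Let $w$ be uniform on the meta-paths of group $j$, and let their stacked parameter be $\frac B2(\theta_j/\tau_0,1)$. All other parameters are zero.

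Before $t_0$, the mean reward is then exactly $f_t$. For each fixed $\theta_j$ with $\|\theta_j\|\le\tau$, all the bounds in Definition 1 hold, and the noise in $\mathbb W'$ is standard Gaussian. Some such $\theta_j$ therefore gives an instance whose regret is at least the right side of (16).

It remains to simplify that expression. If $m=\lfloor K/2\rfloor$, then $m^2k=\Omega(\bar K^2)$. Otherwise $m\ge P/(2s)$ and $mk=\Omega(\min\{K,Pn\})$, so $m^2k=\Omega(\bar KP/s)$. Since $k^{1/4}\sqrt m=(m^2k)^{1/4}$ and $q\ge3sn/4$, the theorem follows. ∎

### 4.6 Proof of Corollary 7

Take $V_1=\sqrt{PT}\,\mathbf I$, and forecast by clipped ridge regression on all blocks with this regularizer. Since $\|z_t(a)\|^2\le P$, the quantity in (3) is at most $\Gamma=\sqrt{PT}$. The proof of (4) applies to any regularizer, so we may take $H=6\sqrt{PT}$. Now apply Theorem 4 with $\alpha=\sqrt{\bar K}$. ∎

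## 5 RELATED WORK

Two lines of research are closest to this article.

**Contextual bandit algorithms.** Optimistic algorithms [1] tolerate features that depend on the past. Jin [10] showed that the minimax regret of one $d$-dimensional model in this setting is $\tilde\Theta(K^{1/4}\sqrt{dT})$ for $2\le K\le d$ and $T\ge d^2$. The rate at $s=P$ is thus due to Jin, whose lower bound covers shorter horizons than ours. The upper bound $\sqrt{KsnT}$ comes from SquareCB [9], which Moradipari et al. [12] applied to selecting a feature map. To our knowledge, the rate $(KsP)^{1/4}\sqrt{nT}$ between these regimes and the lower bound across all of them are new. Corral [4] combines black-box algorithms at a cost polynomial in their number, and Tirinzoni et al. [15] study instance-dependent asymptotics for choosing a representation.

Several of our ingredients have earlier sources. Running least squares on the output of an online forecaster is the idea of Abbasi-Yadkori et al. [2]. The sampling rule is from [8] and extends the inverse-gap weighting of [3, 9]. The wealth updates follow the coin-betting approach to online learning [13], and the push toward the best arm resembles the feel-good term of Zhang [18]. In the lower bound, subtracting the posterior mean to obtain white noise is the innovations principle of filtering theory [11].

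**HIN and its application in recommendation.** PathSim [14] supplies the similarities attached to a meta-path. Wang et al. [16, 17] developed bandits with hidden item features and user relations, with analyses based on local convergence. Zhang, Xie, and Lui [19] built on these to formulate the problem studied here. We keep their reward models and their principle that every base learner sees every observation. Our proofs do not rely on their regret bounds.

## 6 CONCLUSION

We determined the minimax regret of HIN-assisted contextual bandits with adaptive contexts, up to logarithmic factors and for long horizons. For a user who follows one of $P$ meta-paths, and $K\le n$, not knowing the meta-path multiplies the regret by $\min\{P,K\}^{1/4}$. HBet attains this rate without any initialization assumption.

Three limitations remain. The algorithm needs an upper bound $s$ on the support of the preference and enumerates $\binom Ps$ subsets. We do not analyze the further benefit of sharing hidden features across users. Finally, the lower bound uses an environment that knows the parameters and reacts to the past. For contexts fixed in advance, SupLinUCB [7] on the stacked features already gives $\tilde O(\sqrt{PnT})$, and we claim no optimality there.
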